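# A Short Proof that Top-Down Tree Transducers with Regular Domain Inspection are Learnable

Claude

*Autonomous unpublished manuscript*

## Abstract

Boiret, Lemay and Niehren showed that deterministic top-down tree transducers on a known regular domain can be learned from input-output examples. Their result rests on a Myhill-Nerode theorem, which they prove after making the transducer compatible and earliest. We prove that theorem directly, for an arbitrary transducer: every residual factors through one of finitely many relations between input subtrees. We then derive their normal form and their learning theorem, with polynomial running time and a number of examples cubic in the number of residuals.

**Keywords:** Tree Transducers, Residuals, Myhill-Nerode Theorem, Characteristic Samples

## 1. Introduction

A transformation of structured documents is often easier to illustrate than to program. This motivates learning tree transformations from examples in the model of Gold (1978), where the learner must return the target as soon as its sample includes a certain *characteristic sample*.

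For words, this was achieved for subsequential transducers by Oncina et al. (1993). For deterministic top-down tree transducers (DTops), Engelfriet et al. (2009) found an earliest normal form, and Lemay et al. (2010) gave a learning algorithm for path-closed regular domains. Boiret et al. (2016) extended it to all regular domains. The difficulty is that such a domain can force disjoint subtrees to carry the same information, so that an output may be a function of a subtree which the transducer never reads. Their Myhill-Nerode theorem (Theorem 10 there) says that only finitely many such functions arise. Their learning theorem (Theorem 15 there) builds on it. The subject is also treated in the thesis of Boiret (2016), whose proofs we have not examined. We know of no later proof, and compare ours with the article.

That proof first converts the transducer into a compatible earliest one. It then compares syntactic with semantic alignments, shows that the residuals of the non-syntactic ones are constant on the classes of the domain automaton, and finally bounds their possible values.

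In this paper, we prove both theorems without these steps. We run the given transducer along one input path (Section 3) and count relations between input subtrees instead of functions from inputs to outputs (Section 4). The same partial run justifies the normal form (Section 5). For learning, we verify the algorithm on the whole transformation, and then keep enough examples to reproduce that run (Section 6). Only basic facts on regular tree languages are used without proof.

Several ingredients are borrowed. Semantic alignments, the normal form, and the algorithm are those of Boiret et al. (2016), apart from one early exit that we add. The idea of exchanging equivalent subtrees at two disjoint input nodes also comes from their proof. Running a transducer on part of its input is standard (see Engelfriet et al., 2009; Lemay et al., 2010). Obtaining a sample by recording a simulated run is due to Goldman and Mathias (1993).

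### Running Example

Let the constants $e$ and $o$ stand for even and odd. A record $rec(sum(y,z),c,c)$ stores two parities $y,z\in\{e,o\}$ and two copies of the parity $c$ of their sum. The transformation $\tau_{par}$ maps it to $par(c)$. Each of the three fields determines the output, but a DTop can compute it only from the second or the third.

## 2. Top-Down Tree Transducers

We fix finite ranked alphabets $F$ and $G$, with sets of trees $\mathcal T_F$ and $\mathcal T_G$. A *path* is a word $f_1i_1\cdots f_ni_n$ that lists the labels met and the children chosen while descending from the root. It does not include the label of the node reached. We write $s\models u$ if $u$ is a path of $s$, and $u^{-1}s$ for the subtree at its end. For a language $D$ and a relation $\theta\subseteq\mathcal T_F\times\mathcal T_G$, the *residuals* are
$$u^{-1}D=\{u^{-1}s\mid s\in D,\ s\models u\},$$
$$(u,v)^{-1}\theta=\{(u^{-1}s,v^{-1}t)\mid (s,t)\in\theta,\ s\models u,\ t\models v\}.$$

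A *hole* of a nonempty set of trees is a path that all of them have, and at whose end two of them carry different labels. The *largest common prefix* of the set is obtained from any member by replacing the subtree at each hole by $\bot$. We also speak of the holes of this prefix.

We write $out_\theta(u)$ for the largest common prefix of $\{t\mid(s,t)\in\theta,\ s\models u\}$. For $f\in F$, we write $out_\theta(f)$ for that of $\{t\mid (s,t)\in\theta,\ s\text{ has root }f\}$. Each is undefined if its set is empty.

**Definition 1** *A* DTop *$M$ has a finite set of states, an axiom, and at most one right-hand side $rhs(q,f)$ for each state $q$ and $f\in F$. The axiom and the right-hand sides are trees over $G$ whose leaves may also be calls $q'\langle x_i\rangle$. Here $i=0$ in the axiom, and $1\le i\le rank(f)$ in $rhs(q,f)$.*

The tree $[\![M]\!]_q(f(s_1,\dots,s_n))$ is $rhs(q,f)$ with every $q'\langle x_i\rangle$ replaced by $[\![M]\!]_{q'}(s_i)$. The tree $[\![M]\!](s)$ is the axiom with every $q\langle x_0\rangle$ replaced by $[\![M]\!]_q(s)$. These are undefined if a needed rule is missing.

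**Definition 2** *A* DTopI *is a pair $N=(M,D)$ of a* DTop *and a language $D\subseteq\mathcal T_F$. It defines the restriction $[\![N]\!]$ of $[\![M]\!]$ to $D$. It is a* DTopI$_{reg}$ *if $D$ is regular. A relation is* definable *if some* DTopI *defines it, that is, if it is contained in $[\![M]\!]$ for some* DTop *$M$.*

Regular tree languages are closed under intersection and are recognized by complete deterministic bottom-up automata (Comon et al., 2007). The domain of a DTop is regular (Engelfriet, 1977). Hence so is the domain of a DTopI$_{reg}$.

From now on, $\tau$ is a nonempty transformation defined by a DTopI$_{reg}$, $D$ is its domain, and $A$ is a complete deterministic bottom-up automaton for $D$.

## 3. Syntactic Origins

We first determine where the output below a hole comes from. A path $u'$ *branches off* $u$ if $u'=u_0fj$, where $u_0fi$ is a prefix of $u$ and $j\ne i$. Every tree with path $u$ then has path $u'$, and the two subtrees are disjoint.

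**Lemma 3** *Let $M$ be a* DTop*, let $\theta\subseteq[\![M]\!]$, and let $v$ be a hole of $out_\theta(u)$. There are a state $q$, an output path $w$, and a path $u'$ that equals $u$ or branches off $u$, such that*
$$v^{-1}\theta(s)=w^{-1}[\![M]\!]_q(u'^{-1}s)\qquad\text{for all } s\in dom(\theta)\text{ with }s\models u.$$

**Proof** Run $M$ on the symbols listed in $u$ and on nothing else. That is, start from the axiom with $x_0$ renamed to $\varepsilon$. For each prefix $u_0fi$ of $u$ in turn, replace every call $q\langle u_0\rangle$ by $rhs(q,f)$, with each $x_j$ renamed to $u_0fj$. These rules exist because $M$ is defined on some tree with path $u$.

In the resulting tree $T$, every call $q\langle u'\rangle$ has $u'$ equal to $u$ or branching off $u$. For every $s$ as in the statement, $\theta(s)$ is $T$ with each $q\langle u'\rangle$ replaced by $[\![M]\!]_q(u'^{-1}s)$.

Now follow $v$ in $T$. If it ended at a symbol of $G$, all these outputs would have the same label at $v$, and $v$ would not be a hole. So $v=v'w$, where $v'$ leads to a call $q\langle u'\rangle$. ■

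**Example 1** Define $\tau_{par}$ by the axiom $q_0\langle x_0\rangle$ and the rules $q_0(rec(x_1,x_2,x_3))\to q_1\langle x_3\rangle$ and $q_1(c)\to par(c)$ for $c\in\{e,o\}$. For $u=rec1$ and $v=par1$, the lemma gives $u'=rec3$, $q=q_1$ and $w=par1$.

## 4. Semantic Alignments and Residuals

**Definition 4** *A pair $p=(u,v)$ is* (semantically) aligned *if $v$ is a hole of $out_\tau(u)$ and $p^{-1}\tau$ is functional. We write $Res(\tau)$ for the set of residuals $p^{-1}\tau$ of aligned pairs.*

We can now prove the Myhill-Nerode theorem, even without assuming functionality.

**Theorem 5** *There are only finitely many relations $(u,v)^{-1}\tau$ such that $v$ is a hole of $out_\tau(u)$. In particular, $Res(\tau)$ is finite.*

**Proof** Fix a DTop $M$ with $\tau\subseteq[\![M]\!]$. Given $(u,v)$, take $q,w,u'$ from Lemma 3 and put
$$R=\{(u^{-1}s,\ u'^{-1}s)\mid s\in D,\ s\models u\}.$$
Then
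$$(u,v)^{-1}\tau=\{(a,\ w^{-1}[\![M]\!]_q(b))\mid (a,b)\in R\}.$$
So it suffices to show that finitely many triples $(R,q,w)$ occur.

Partition $\mathcal T_F$ into finitely many classes according to the state reached by $A$. Replacing a subtree by another of its class preserves membership in $D$. If $u'=u$, then $R$ is therefore the identity on a union of classes. Otherwise the two subtrees can be replaced independently, so $R$ is a union of products of two classes. This leaves finitely many choices for $(R,q)$.

For each choice, fix one pair $(a,b)\in R$. Every $w$ that occurs with $(R,q)$ is a path of the single finite tree $[\![M]\!]_q(b)$. ■

The last step is what makes earliest transducers unnecessary: it bounds the delay $w$ of the output, so there is no need to remove it.

## 5. Canonical Normal Forms

The states of the normal form will be residuals. Let $\rho=(u,v)^{-1}\tau$ with $(u,v)$ aligned. Since $v$ is a hole, $dom(\rho)=u^{-1}D$. Let $f$ be the root of some tree in this domain, and let $w$ be a hole of $out_\rho(f)$. The *successors of $\rho$ at $(f,w)$* are the relations
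$$(fi,w)^{-1}\rho=(ufi,vw)^{-1}\tau,\qquad 1\le i\le rank(f).$$
As $vw$ is a hole of $out_\tau(ufi)$, the pair $(ufi,vw)$ is aligned whenever this successor is functional.

Call $X\subseteq Res(\tau)$ *closed* if every $\rho\in X$ has a successor in $X$ at every such $(f,w)$. A closed set is finite by Theorem 5. We make it the state set of a DTop with the following *rules of $X$*:

> $rhs(\rho,f)$ is $out_\rho(f)$ with each hole $w$ filled by $\sigma\langle x_i\rangle$, where $i$ is least such that $\sigma=(fi,w)^{-1}\rho$ belongs to $X$.

**Lemma 6** *Under the rules of a closed set, each state $\rho$ outputs $\rho(s)$ on every $s\in dom(\rho)$. In particular, all members of a closed set are definable.*

**Proof** We use induction on $s=f(s_1,\dots,s_n)$. Outside the holes, $\rho(s)$ agrees with $out_\rho(f)$. At a hole $w$ filled by $\sigma\langle x_i\rangle$, its subtree is $\sigma(s_i)$ by the definition of $\sigma$. By induction, this is what the call returns. ■

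**Lemma 7** *(a) If $\rho$ is definable, then so is $(\varepsilon,w)^{-1}\rho$ for every output path $w$. (b) The definable members of $Res(\tau)$ form a closed set.*

**Proof** (a) It suffices to treat $w=gj$. Let $\rho\subseteq[\![M]\!]$, and add to $M$ a copy $\hat q$ of each state $q$. For an axiom or right-hand side $t$, let $\hat t$ be $t_j$ if $t=g(t_1,\dots,t_n)$, be $\hat q\langle x_i\rangle$ if $t=q\langle x_i\rangle$, and be $t$ otherwise. Put $rhs(\hat q,f)=\widehat{rhs(q,f)}$. By induction on $s$, state $\hat q$ outputs $(gj)^{-1}[\![M]\!]_q(s)$ whenever this tree exists. Now replace the axiom $ax$ by $\widehat{ax}$.

(b) Let $\rho\in Res(\tau)$ with $\rho\subseteq[\![M]\!]$, and let $w$ be a hole of $out_\rho(f)$. At least two inputs have root $f$, so $f$ is not a constant and $out_\rho(f)=out_\rho(f1)$. Lemma 3, applied to the path $f1$, gives $i,q,w'$ with $(fi,w)^{-1}\rho\subseteq(\varepsilon,w')^{-1}[\![M]\!]_q$. This successor is definable by (a). It is therefore functional and lies in $Res(\tau)$. ■

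**Definition 8** *The* normal form *$can(\tau)$ has inspection $D$. Its axiom is $out_\tau(\varepsilon)$ with each hole $v$ filled by $((\varepsilon,v)^{-1}\tau)\langle x_0\rangle$. Its states and rules are those of the closed set of definable members of $Res(\tau)$, restricted to the states reachable from the axiom.*

This is well defined by Lemma 7, and it defines $\tau$ by Lemma 6. It is the transducer of Definitions 12 and 13 of Boiret et al. (2016), with each class of pairs identified with its residual. A DTopI$_{reg}$ $N$ is *in normal form* if $N=can([\![N]\!])$. We always compare transducers up to renaming of states.

By induction on $u$, a state that $can(\tau)$ calls at input path $u$ and output path $v$ is the function $(u,v)^{-1}\tau$. So $can(\tau)$ is, in their terms, compatible (a state determines the residual domain), earliest ($out_\rho(\varepsilon)=\bot$ for each state $\rho$) and leftmost (no smaller index gives a definable residual).

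**Example 2** $Res(\tau_{par})$ has three members: the map $\rho_0$ from a record to $c$, the map $\rho_1$ from $sum(y,z)$ to $c$, and the identity $id$ on $\{e,o\}$. No successor of $\rho_1$ is functional, so $\rho_1$ is not definable. The normal form has axiom $par(\rho_0\langle x_0\rangle)$ and rules $\rho_0(rec(x_1,x_2,x_3))\to id\langle x_2\rangle$, $id(e)\to e$ and $id(o)\to o$.

## 6. Learning from Samples

A *sample* is a finite partial function from $D$ to $\mathcal T_G$, and its elements are *examples*. The learner knows $D$ through $A$. Let $k\ge1$ bound the ranks in $F$.

**Theorem 9** *There are an algorithm $learn_D$, which maps a sample to a* DTopI$_{reg}$ *or fails, and a function $char$, with the following properties. For every* DTopI$_{reg}$ *$N$ in normal form with domain $D$, $char(N)$ is a sample of $[\![N]\!]$, and*
$$learn_D(S)=N\quad\text{for every sample $S$ with } char(N)\subseteq S\subseteq[\![N]\!].$$
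*On every sample $S$, the running time is polynomial in the sizes of $S$ and $A$. With $K=|Res([\![N]\!])|$, the number of examples in $char(N)$ is at most $(1+|F|K)\,(1+2kK(1+kK))$.*

Theorem 15 of Boiret et al. (2016) is worded with a partial function whose values are all in normal form. To obtain it, restrict $learn_D$ to the samples on which it returns a normal form.

We describe $learn_D(\theta)$ for any partial function $\theta$ from $D$ to $\mathcal T_G$, finite or not. It keeps a list $P$ of pairs of paths, initially empty, which serve as states. The subroutine $state(u,v)$ returns the first $(u',v')$ in $P$ such that
$$u^{-1}D=u'^{-1}D\quad\text{and}\quad (u,v)^{-1}\theta\cup(u',v')^{-1}\theta\ \text{ is functional.}$$
If there is none, it appends $(u,v)$ to $P$ and returns it. Symbols, holes and indices are visited in a fixed order. The algorithm fails if it needs an undefined common prefix.

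1. Form the axiom from $out_\theta(\varepsilon)$ by filling each hole $v$ with $state(\varepsilon,v)\langle x_0\rangle$.
2. Take in turn each $p=(u,v)$ in $P$, including those appended on the way, and each root symbol $f$ of a tree in $u^{-1}D$. Compute $T=out_{p^{-1}\theta}(f)$ and, for each hole $w$ of $T$,
$$I_w=\{i\le rank(f)\mid (ufi,vw)^{-1}\theta\text{ is functional}\}.$$
If some $I_w$ is empty, just mark $p$ (this is the early exit). Otherwise record $T$ as the right-hand side for $(p,f)$, and give each hole $w$ the *options* $state(ufi,vw)\langle x_i\rangle$ for $i\in I_w$.
3. While some state is marked or has a hole without options, delete it, together with its rules and all options that call it. Fail if a state of the axiom is deleted. Fill each hole with its remaining option of least index, discard unreachable states, and return the result with inspection $D$.

We first run the algorithm on the whole transformation.

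**Lemma 10** *The run on $\tau$ lists at most $K=|Res(\tau)|$ pairs and returns $can(\tau)$.*

**Proof** By induction along the run, every pair $(u,v)$ passed to $state$ is aligned, so its residual is a function with domain $u^{-1}D$. Two functions with the same domain are equal exactly when their union is functional. Thus $state$ tests equality of residuals, and we may identify the listed pairs with distinct members of $Res(\tau)$. So the run terminates, and the options given to a hole are its functional successors.

The states that survive the deletions form a closed set, so they are definable by Lemma 6. Conversely, no definable state is deleted. Indeed, by Lemma 7(b), the first one to be deleted would be unmarked and would still have a definable option at every hole. Hence the states of the axiom survive, by Lemma 7(a), and the remaining options are exactly the definable successors. Step 3 now produces the transducer of Definition 8. ■

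**Lemma 11** *There is a set $C\subseteq\tau$ of at most $(1+|F|K)(1+2kK(1+kK))$ examples such that $learn_D(S)=learn_D(\tau)$ whenever $C\subseteq S\subseteq\tau$.*

**Proof** Call step 1, and each iteration $(p,f)$ of step 2, a *round*. The run on $\tau$ has at most $1+|F|K$ rounds. For each we choose at most $1+2kK(1+kK)$ examples so that, started from the same list, the round has the same effect on every $S\subseteq\tau$ containing them. Their union is the required $C$, by induction on the rounds and because step 3 does not consult $\theta$.

A functionality test that succeeds on $\tau$ succeeds on every subset. If it fails on $\tau$, two examples suffice to make it fail.

Consider a round $(p,f)$ with $p=(u,v)$, and let $E$ be the set of examples of $\tau$ whose input has label $f$ at $u$. As *witnesses* for a hole $w$ of $T$, take:

- two examples of $E$ whose outputs have different labels at $vw$;
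- for each $i\notin I_w$, two examples showing that $(ufi,vw)^{-1}\tau$ is not functional;
- for each $i\in I_w$ and each pair $p'$ ever listed, two examples showing that $(ufi,vw)^{-1}\tau\cup p'^{-1}\tau$ is not functional, if this is the case.

These are at most $2(1+kK)$ examples. If $S$ contains them, then $w$ is also a hole for $S$, the set $I_w$ is unchanged, and the calls $state(ufi,vw)$ for $i\in I_w$ behave as on $\tau$.

If some $I_w$ is empty, choose the witnesses of that one hole. On both $S$ and $\tau$, the round then marks $p$ and does nothing else.

Otherwise, give each hole $w$ a *type* $(i,\sigma)$ with $i\in I_w$ and $\sigma=(ufi,vw)^{-1}\tau\in Res(\tau)$. There are at most $kK$ types. For all $(s,t)\in E$ we have $(vw)^{-1}t=\sigma((ufi)^{-1}s)$. So holes of the same type carry the same subtree in every example of $E$, and witnesses for one are witnesses for the others. Choose witnesses for one hole of each type, and one example of $E$ in case there is no hole. All holes of $T$ are then holes for $S$, so $S$ yields the same $T$, with the same options.

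Step 1 is treated like this last case, with $E=\tau$, with $v=\varepsilon$, and with the single input path $\varepsilon$ in place of the paths $ufi$. ■

**Proof of Theorem 9** Let $char(N)$ be the set $C$ of Lemma 11 for $\tau=[\![N]\!]$. If $char(N)\subseteq S\subseteq\tau$, then $learn_D(S)=learn_D(\tau)=can(\tau)=N$ by Lemmas 11 and 10.

For the running time, let $S$ be any sample, with $m$ nodes in total. Every pair $p$ passed to $state$ has $p^{-1}S$ nonempty and functional. So both its paths occur in $S$, and it is never appended twice. Hence $|P|\le m^2$, and each tree $T$ has at most $m$ nodes. Residuals of $S$, common prefixes, functionality tests and step 3 all take polynomial time.

It remains to answer the questions about $D$. Remove the states of $A$ that no tree reaches. Then $u^{-1}D$ consists of the trees that reach a state in $Z_u$, where $Z_\varepsilon$ is the set of final states and
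$$Z_{ufi}=\{r_i\mid f(r_1,\dots,r_n)\to r\text{ is a transition with }r\in Z_u\}.$$
Thus $u^{-1}D=u'^{-1}D$ if and only if $Z_u=Z_{u'}$, and the root symbols of $u^{-1}D$ are those of the transitions into $Z_u$. Both can be determined in polynomial time. ■

## 7. Conclusions

The Myhill-Nerode theorem for DTops with regular inspection follows from one partial run and a count of relations between input subtrees. No transducer needs to be normalized beforehand: a compatible earliest one is obtained as a consequence. The learning theorem then follows by reproducing a single run of the learner on a finite sample.

As in Boiret et al. (2016), the data bound counts examples and is polynomial in the number of residuals, which may far exceed the number of states of the normal form. We leave open whether a polynomial-time learner can manage with a number of examples polynomial in the sizes of $can(\tau)$ and $A$.
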